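# Primal Rates and Slater's Condition for the Like-distance of Order p

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiplier method generated by the like-distance of order $p$ of Castillo, Hernandez and Campos, on convex programs with a nonempty compact optimal set. Subproblems are solved exactly and the penalty parameters stay in a compact subset of $(0,\infty)$. The kernel satisfies a standard two-sided inequality, valid for the exponential, modified barrier and logarithmic-quadratic penalties. Under Slater's condition and for $p\ge2$, the constraint violation and the objective error of the $k$-th primal iterate are $o(k^{-p/(2p-2)})$. Nonsmooth examples with two constraints show that this cannot be improved. Together with a lower bound for $1<p<2$, this makes $p=2$ the best of the orders $p>1$ for the worst-case violation. We then remove Slater's condition. Among the orders $p\ge2$, the iterates are always asymptotically feasible if and only if $p\le2+\sqrt2$, and their limit points are always optimal if and only if $p=2$.

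**Mathematics Subject Classification:** 90C25, 90C60, 65K05

**Keywords:** Multiplier methods, like-distances, last iterate, lower bounds, Slater's condition

## 1 Introduction

Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex and write $f=(f_1,\dots,f_m)$. The primal and dual problems are

$$(P)\quad f^*=\inf\{f_0(x):f(x)\le0\},\qquad\qquad (D)\quad \sup\{d(\mu):\mu\ge0\},$$

where $d(\mu)=\inf_x\{f_0(x)+\langle\mu,f(x)\rangle\}$. Two hypotheses will be considered:

(H1) The solutions of (P) form a nonempty compact set.

(H2) (Slater's condition) Some point satisfies all the constraints strictly.

Castillo, Hernandez and Campos [4] apply to (D) the proximal method with the like-distance

$$d^p_{\theta^*}(s,\mu)=\sum_{i=1}^m\Big[\frac{\mu_i^p}{c}\theta^*\Big(\frac{cs_i}{\mu_i}\Big)-\frac{\mu_i^p}{c}\theta^*(c)-\mu_i^{p-1}(\theta^*)'(c)(s_i-\mu_i)\Big],$$

where $\theta^*$ is the conjugate of a penalty function and $c>0$. This yields a multiplier method with iterates $(x^k,\mu^k)$. For $p\ge2$, under (H1) and (H2), they prove that the violation $V_k=\|[f(x^k)]_+\|$ tends to zero and that all limit points are optimal. They ask which $p$ gives the best rate.

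The order $p=1$ gives the exponential and nonlinear rescaling methods, whose classical primal convergence theorems concern averages of the iterates, see [13], [9]. The order $p=2$ is studied in [3], [2], and subsequential convergence for general rescalings is proved in [11]. Known rates for related methods include linear rates under second order conditions [8], and ergodic bounds and rates under metric subregularity for Bregman distances [6]. The power method of [7] is different from ours, since its proximal term is a power of a norm of $s-\mu$. For the quadratic method the violation is $O(1/k)$ when a dual solution exists, see [5], and the primal iterates behave well with no constraint qualification [1]. Those proofs use the monotonicity of the proximal residual, which fails here when $p>2$.

We determine how the conclusions of [4] depend on $p$, with and without (H2). Put

$$\rho=\frac{p}{2(p-1)},\qquad \alpha=\frac{p^2-4p+2}{2p(p-1)},\qquad \sigma=\frac{p-2}{2(p-1)}.$$

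For $p\ge2$, penalty parameters in a compact subset of $(0,\infty)$, and kernels satisfying the inequality (H3) of section 2, we prove the following bounds.

| Hypotheses | Violation | Objective |
|---|---|---|
| (H1), (H2) | $V_k=o(k^{-\rho})$ | $\lvert f_0(x^k)-f^*\rvert=o(k^{-\rho})$ |
| (H1) only | $V_k=o(k^{\alpha})$ | $[f_0(x^k)-f^*]_+=o(k^{\sigma})$ |

Our main result is that all four bounds are sharp for every $p>2$. For any $\omega_k\to0$, a fixed program has errors of at least $\omega_k$ times the stated powers infinitely often. The threshold $2+\sqrt2$ is the order at which $\alpha$ changes sign.

Section 2 gives the inequality behind the upper bounds. Section 3 contains the convergence theorems and the examples, and section 4 lists what remains open. The appendix proves the inequality of section 2.

## 2 Getting the basic inequality

### 2.1 Penalty functions

Let $\theta$ be strictly increasing, strictly convex and twice differentiable on $(-\infty,b)$, $0<b\le+\infty$, and infinite elsewhere. Assume $\theta'(t)\to0$ as $t\to-\infty$ and $\theta'(t)\to+\infty$ as $t\to b$. Fix a shift $\tilde y<b$ with $\theta''(\tilde y)>0$ and put

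$$c=\theta'(\tilde y),\qquad \psi(t)=\frac{\theta''(\tilde y)}{c}\big[(\theta^*)'(ct)-\tilde y\big],\quad t>0 .$$

Then $\psi$ is strictly increasing, $\psi(1)=0$ and $\psi'(1)=1$. Our examples need nothing more. For the upper bounds we replace the lower bound on $\theta''$ assumed in [4] by the condition of Auslender, Teboulle and Ben-Tiba [2]:

(H3) $\quad 1-1/t\le\psi(t)\le t-1$ for all $t>0$.

**Example 2.1.** For every shift, $\theta(t)=e^t$ gives $\psi(t)=\ln t$, and $\theta(t)=-\ln(1-t)$ gives $\psi(t)=1-1/t$. The logarithmic-quadratic kernel gives a convex combination of $t-1$ and $1-1/t$. All three satisfy (H3).

### 2.2 The steps of one multiplier

To a step from $a>0$ to $a'>0$ we attach

$$g=a^{p-1}\psi(a'/a),\qquad e=g\,(a'-a)\ge0 .$$

If $a'\ne a$, put $w=g/(a'-a)$. Then $|g|=\sqrt{we}$ and $\sqrt e=\sqrt w\,|a'-a|$.

**Lemma 2.2.** *Let $p\ge2$ and assume (H3).*

*i) If $a'>a$, then $a^{p-1}/a'\le w\le a^{p-2}$ and $a'-a\le a^{1-p/2}\sqrt e+a^{1-p}e$.*

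*ii) If $a'<a$, then $a^{p-2}\le w\le a^{p-1}/a'$ and $a^{p/2}-(a')^{p/2}\le\frac p2\sqrt e$.*

*iii) In every case, $(p-1)g\le (a')^{p-1}-a^{p-1}$.*

*Proof.* The bounds on $w$ restate (H3). In i), put $t=a'/a$. Then $(t-1)^2/t\le e/a^p$, so

$$t-1=\frac{t-1}{t}+\frac{(t-1)^2}{t}\le\sqrt{e/a^p}+e/a^p .$$

In ii), use $\sqrt e\ge a^{p/2-1}(a-a')$ and the convexity of $s^{p/2}$. For iii), use $g\le a^{p-2}(a'-a)$ and the convexity of $s^{p-1}$. $\square$

**Proposition 2.3.** *Let $p\ge2$ and assume (H3). Let $a_0,\dots,a_N>0$, and let $g_k,e_k$ belong to the step from $a_{k-1}$ to $a_k$. Then*

$$\sum_{k=1}^Ng_k(a_N-a_k)\le\frac p2\sum_{1\le k\le l\le N}\sqrt{e_ke_l}.\tag{1}$$

The proof is in the appendix.

#### 2.2.1 Geometric interpretation

This paragraph is motivation only. For short steps, $\sum\sqrt{e_k}$ is approximately the length of the path in the coordinate $\frac2pa^{p/2}$. Along a slow descent from $a$ to $0$, both sides of (1) approach $a^p/p$, so such descents are extremal.

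During a descent with constant $g$ we have $e\approx g^2a^{2-p}$. When $p>2$, this progress per step grows as the multiplier approaches zero. Our examples wait until it is largest and then convert it into a violation of another constraint.

## 3 Methods and theorems

Throughout, $\beta=1/(p-1)$. Thus $\rho=(1+\beta)/2$, $\sigma=(1-\beta)/2$ and $\alpha=\sigma-1/p$.

### 3.1 Augmented Lagrangian algorithm

Let $\mu^0\in\mathbb R^m_{++}$ and $r_k\in[\underline r,\bar r]\subset(0,\infty)$. For $k\ge1$, the method of [4] is

$$x^k\in\operatorname*{argmin}_x\Big\{f_0(x)+\sum_{i=1}^m\frac{r_k(\mu_i^{k-1})^p}{c}\Big[\theta\Big(\frac{f_i(x)}{r_k(\mu_i^{k-1})^{p-1}}+\tilde y\Big)-\theta(\tilde y)\Big]\Big\},\tag{2}$$

$$\mu_i^k=\frac{\mu_i^{k-1}}{c}\,\theta'\Big(\frac{f_i(x^k)}{r_k(\mu_i^{k-1})^{p-1}}+\tilde y\Big).\tag{3}$$

The upper bounds apply to any sequences satisfying (2) and (3).

Put $v^k=f(x^k)$, $D_k=d(\mu^k)$ and $\lambda_k=\theta''(\tilde y)/(cr_k)$, so that $\lambda_k\in[\underline\lambda,\bar\lambda]\subset(0,\infty)$. Then (3) reads

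$$\lambda_kv_i^k=(\mu_i^{k-1})^{p-1}\psi(\mu_i^k/\mu_i^{k-1}).\tag{4}$$

By the optimality condition of (2), $x^k$ minimizes $f_0+\langle\mu^k,f\rangle$. Hence, for $k\ge1$ and $\mu\ge0$,

$$D_k=f_0(x^k)+\langle\mu^k,v^k\rangle,\qquad d(\mu)\le D_k+\langle v^k,\mu-\mu^k\rangle.\tag{5}$$

Define $e_{k,i}=\lambda_kv_i^k(\mu_i^k-\mu_i^{k-1})\ge0$ and, in this section, $e_k=\sum_ie_{k,i}$. By (5),

$$e_k\le\lambda_k(D_k-D_{k-1})\qquad(k\ge2).\tag{6}$$

Under (H1), $D_k$ therefore increases to some $D_\infty\le f^*$, and $\sum e_k<\infty$.

### 3.2 Convergence results

In this subsection $p\ge2$, and (H1) and (H3) hold. The letter $C$ denotes constants independent of the iteration indices.

Lemma 2.2 and (4) give

$$\lambda_k[v_i^k]_+\le(\mu_i^{k-1})^{p/2-1}\sqrt{e_{k,i}},\qquad \lambda_k[-v_i^k]_+\sqrt{\mu_i^k}\le(\mu_i^{k-1})^{(p-1)/2}\sqrt{e_{k,i}}.\tag{7}$$

The first estimate plays the role of lemma 3.4 in [4]. With (5) we obtain

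$$V_k\le C\|\mu^{k-1}\|^{p/2-1}\sqrt{e_k},\qquad f_0(x^k)-D_k\le C\|\mu^{k-1}\|^{p/2}\sqrt{e_k}.\tag{8}$$

The next proposition replaces the monotonicity of the residual.

**Proposition 3.1.** *There is $C$, depending only on $p,\underline\lambda,\bar\lambda$, such that*

$$D_N-D_{N-1}\le C\,(N-j)^{-\beta}(D_N-D_j)\qquad(1\le j<N).$$

*Proof.* Apply (1) to each coordinate of $\mu^j,\dots,\mu^N$. By (4), (5) and the Cauchy–Schwarz inequality,

$$\sum_{k=j+1}^N\lambda_k(D_N-D_k)\le\frac p4\Big[\Big(\sum_{k=j+1}^N\sqrt{e_k}\Big)^2+\sum_{k=j+1}^Ne_k\Big].\tag{9}$$

We now reverse time. Define nodes $\tau_0=0$ and $\tau_i=\lambda_{N-1}+\dots+\lambda_{N-i}$ for $i\le N-2$. Let $G$ be the nondecreasing piecewise affine function with $G(\tau_i)=D_N-D_{N-i-1}$.

Take a node $\tau=\tau_i\ge1$ and use (9) with $j=N-i-1$. Its left side is a left Riemann sum of $G$, so it is at least $\int_0^\tau G-\bar\lambda G(\tau)$. By (6),

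$$\sum_{k=j+1}^{N-1}\sqrt{e_k}\le I:=\int_0^\tau\sqrt{G'}\le\sqrt{\tau G(\tau)},\qquad \sum_{k=j+1}^Ne_k\le\bar\lambda G(\tau).$$

Consequently

$$\int_0^\tau G\le\frac p4I^2+C\sqrt\tau\,G(\tau).$$

The Cauchy–Schwarz inequality and an integration by parts give

$$I^2\le\frac{\tau^{1-\sigma}}{1-\sigma}\int_0^\tau s^\sigma G'(s)\,ds\le\frac1{1-\sigma}\Big[\tau G(\tau)-\int_0^\tau\sigma\Big(\frac\tau s\Big)^{1-\sigma}G(s)\,ds\Big],$$

where the last integrand is zero if $\sigma=0$. Since $1-\sigma=p\beta/2$, at every node $\tau\ge1$ we have

$$\mathcal TG(\tau):=\int_0^\tau\Big[2\beta+\sigma\Big(\frac\tau s\Big)^{1-\sigma}\Big]G(s)\,ds\le(\tau+C\sqrt\tau)\,G(\tau).\tag{10}$$

For $q>0$, the operator $\mathcal T$ maps $s^q$ to $\chi(q)\tau^{1+q}$, where

$$\chi(q)=\frac{2\beta}{1+q}+\frac{\sigma}{\sigma+q}.$$

The function $\chi$ is strictly decreasing and $\chi(\beta)=1$. Let $u(s)=s^\beta+s^{3\beta/4}$. Then $\mathcal Tu(\tau)-\tau u(\tau)$ is a positive multiple of $\tau^{1+3\beta/4}$, and $1+3\beta/4>1/2+\beta$. So there is $\tau_*\ge1$, depending only on $p$ and $\bar\lambda$, such that

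$$\mathcal Tu(\tau)\ge(\tau+C\sqrt\tau)\,u(\tau+\bar\lambda)\qquad(\tau\ge\tau_*),\tag{11}$$

with the constant $C$ of (10).

Put $\eta=G(0)/u(\tau_*+\bar\lambda)$. Then $G\ge\eta u$ on the part of its domain within $[0,\tau_*+\bar\lambda]$. Suppose that $G\ge\eta u$ up to a node $\tau\ge\tau_*$. The kernel of $\mathcal T$ is positive, so (10) and (11) give $G(\tau)\ge\eta u(\tau+\bar\lambda)$. By monotonicity, $G\ge\eta u$ up to the next node. Thus $G\ge\eta u$ on the whole domain.

If $N-j\ge2$, evaluate at $\tau_{N-j-1}\ge\underline\lambda(N-j)/2$ to conclude. The case $N-j=1$ is trivial. $\square$

In particular, (6) gives

$$e_k\le Ck^{-\beta}\big(D_\infty-D_{\lfloor k/2\rfloor}\big)\qquad(k\ge2).\tag{12}$$

**Theorem 3.2.** *Let $p\ge2$ and assume (H1), (H2) and (H3). Then*

$$V_k+|f_0(x^k)-f^*|=o(k^{-\rho}).$$

*Proof.* By (H2), there is no duality gap, the dual optimal set is nonempty, and the upper level sets of $d$ are compact. Hence $\{\mu^k\}$ is bounded. We first estimate $\delta_k=f^*-D_k$ by the usual recursion for proximal methods, as in [5].

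Let $\mu^*$ be the dual solution nearest to $\mu^k$, and let $\epsilon_k=\|\mu^k-\mu^*\|$. Note that $\mu_i^k-\mu_i^*\le\min\{\mu_i^k,\epsilon_k\}\le\sqrt{\mu_i^k\epsilon_k}$. Since $\epsilon_k$ is bounded, (5) and (7) give

$$\delta_k\le\langle v^k,\mu^*-\mu^k\rangle\le C\sqrt{\epsilon_ke_k}.$$

By (6), $\delta_k^2\le C\epsilon_k(\delta_{k-1}-\delta_k)$. Hence $\delta_k\to0$, and $\epsilon_k\to0$ by upper semicontinuity of $d$.

Suppose no $\delta_k$ is zero. Distinguishing whether or not $\delta_{k-1}\ge2\delta_k$, we get

$$\frac1{\delta_k}-\frac1{\delta_{k-1}}\ge\min\Big\{\frac1{2\delta_k},\frac1{2C\epsilon_k}\Big\}\to\infty .$$

So in every case $\delta_k=o(1/k)$, and (12) yields $e_k=o(k^{-2\rho})$.

Now (8) gives the required upper bounds for $V_k$ and $f_0(x^k)-f^*$. Finally, $f^*-f_0(x^k)\le\|\mu^*\|V_k$ for any fixed dual solution $\mu^*$. $\square$

Without (H2) the multipliers may be unbounded. Also, a multiplier close to zero can jump to a large value in one step with $e_{k,i}$ very small. The next proof controls these jumps.

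**Proposition 3.3.** *Let $p\ge2$ and assume (H1) and (H3). Then $\|\mu^k\|=o(k^{1/p})$.*

*Proof.* We first show that, for some $M\ge1$ and all $k$,

$$\|\mu^k\|_\infty\le M\max\{1,\|\mu^{k-1}\|_\infty\}.\tag{13}$$

Otherwise, along a subsequence, $\max\{1,\|\mu^{k-1}\|\}=o(\|\mu^k\|)$ and $\mu^k/\|\mu^k\|\to u\ge0$ with $u\neq0$. For fixed $j\ge1$ and $k\ge j$, (5) gives $0\le D_k-D_j\le\langle v^j,\mu^k-\mu^j\rangle$. Hence $\langle v^j,u\rangle\ge0$.

By lemma 2.2 iii), $\sum_iu_i(\mu_i^j)^{p-1}$ is then nondecreasing in $j$. So there is $\eta>0$ such that, for every $k$, some $i$ with $u_i>0$ has $\mu_i^{k-1}\ge\eta$. For this $i$, lemma 2.2 i) gives $\mu_i^k\le\mu_i^{k-1}+C$. Along the subsequence this is $o(\|\mu^k\|)$, which contradicts $u_i>0$. This proves (13).

Fix $N$, and put $z_i^k=(\mu_i^k)^{p/2}$ and $\Lambda_N=\sum_{k\le N}\sqrt{e_k}$. By lemma 2.2 ii), step $k$ lowers $z_i$ by at most $\frac p2\sqrt{e_k}$. If $\mu_i^{k-1}\ge1$, lemma 2.2 i) and the boundedness of $e_k$ give $\mu_i^k/\mu_i^{k-1}-1\le C\sqrt{e_k}/z_i^{k-1}$. In that case step $k$ raises $z_i$ by at most $C_1\sqrt{e_k}$, for a constant $C_1\ge p/2$.

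Let $B=1+\max_iz_i^0+C_1\Lambda_N$. Once $z_i$ has exceeded $B$, it stays above $1$ until time $N$, and its further increases total at most $B$. Consider the running maximum of $B$ and all the $z_i^k$. There are at most $m$ steps at which some coordinate exceeds $B$ for the first time. By (13), each of them multiplies the running maximum by at most $M^{p/2}$. Over the stretch of other steps that follows it, the running maximum at most doubles. Therefore

$$\|\mu^N\|_\infty^{p/2}\le(2M^{p/2})^mB .$$

Since $\sum e_k<\infty$, we have $\Lambda_N=o(\sqrt N)$, and the result follows. $\square$

**Theorem 3.4.** *Let $p\ge2$ and assume (H1) and (H3). Then*

$$V_k=o(k^\alpha),\qquad [f_0(x^k)-f^*]_+=o(k^\sigma),\qquad D_k\to f^* .$$

*Along a set of indices of density one, $\{x^k\}$ is bounded and all its limit points solve (P). If $p=2$, this holds for the whole sequence.*

*Proof.* By (12), $e_k=o(k^{-\beta})$. The two estimates follow from (8) and proposition 3.3.

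Let $J=\{k:ke_k\le1\}$. Since $\sum_{k\notin J}1/k\le\sum e_k<\infty$, the set $J$ has density one. If $p=2$, it contains all large $k$.

Along $J$, (8) gives $V_k\to0$ and $f_0(x^k)\le D_k+o(1)\le f^*+o(1)$. The set $\{f_0\le f^*+1,\ f_i\le1\ (i\geq1)\}$ has the same recession cone as the optimal set, so it is compact, see [10, §8]. Hence $\{x^k\}_{k\in J}$ is bounded and its limit points are optimal. Thus $f_0(x^k)\to f^*$ along $J$, which forces $D_\infty=f^*$. $\square$

### 3.3 Lower bounds

In this subsection $p>1$, $r_k$ is constant, and $\mu^0=(1,\dots,1)$. Hypothesis (H3) is not needed. Multiplying $r_k$ and all of $f_0,\dots,f_m$ by one positive number does not change the iterates, so we may assume $\lambda_k=1$.

By (4), each multiplier is updated by $U(a,v)=a\,\psi^{-1}(va^{1-p})$. Since $\psi'(1)=1$,

$$U(a,v)-a=(1+o(1))\,va^{2-p},\qquad U(a,v)^{p-1}-a^{p-1}=(1+o(1))(p-1)v\tag{14}$$

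as $va^{1-p}\to0$, and the error terms depend only on $va^{1-p}$. Fix $u_0\in(0,1/8]$ such that $U$ is defined and both errors lie in $[-\frac12,\frac12]$ when $|v|\le u_0a^{p-1}$. We call such a step *short*.

We prescribe the iterates first and recover the program by convex interpolation, a standard device, see [10, §24], [12]. A *run* is a finite or infinite sequence of affine functions $\ell_1,\ell_2,\dots$ on $\mathbb R^m$, with slopes $v^k\neq0$, such that the points $\mu_i^k=U(\mu_i^{k-1},v_i^k)$ satisfy

$$\ell_j(\mu^k)\ge\ell_k(\mu^k)=:D_k\qquad\text{for all }j,k\ge1.\tag{15}$$

The values of a run increase strictly, because $D_k>\ell_k(\mu^{k-1})\ge D_{k-1}$.

**Lemma 3.5.** *Consider an infinite run with $D_k\to D_\infty<\infty$. There is a program on $\mathbb R^{m+1}$ with Lipschitz convex data that satisfies (H1), has $f^*=D_\infty$, and for which (2)–(3) has the unique solution $\mu^k$, $x^k=(\ell_k(0),v^k)$. Moreover,*

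$$f(x^k)=v^k,\qquad f_0(x^k)=D_k-\langle v^k,\mu^k\rangle .$$

*If $\{\mu^k\}$ is bounded, the program also satisfies (H2).*

*Proof.* Let $X$ be the closed convex hull of the points $x^k$ and $(D_\infty,0)$. If $\{\mu^k\}$ is bounded, include also the point $(D_\infty+\sup_k\|\mu^k\|_1,-1,\dots,-1)$, which will be a Slater point. By (15),

$$x_0+\sum_{i=1}^m\mu_i^kx_i\ge D_k\quad\text{on }X,\quad\text{with equality at }x^k.\tag{16}$$

Define $f_i(x)=x_i+2\operatorname{dist}(x,X)$ for $i=0,\dots,m$. Projecting a point outside $X$ onto $X$ strictly lowers every $f_i$. So both (P) and (2) may be restricted to $X$, where $f_i(x)=x_i$.

By (16), feasible points of $X$ have $x_0\ge D_\infty$, so $f^*=D_\infty$ and it is attained. Inequality (16) with $k=1$ shows that the optimal set is bounded.

On $X$, the objective of (2) is $x_0$ plus a strictly convex function of $(x_1,\dots,x_m)$. The gradient of this expression at $x^k$ is $(1,\mu^k)$. By (16), $x^k$ is its unique minimizer on $X$. $\square$

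Runs will be built by appending blocks $\nu=1,2,\dots$. The part already built is called *old*. Its last point and value are $\bar\mu$ and $\bar D$; initially $\bar\mu=\mu^0$ and $\bar D=0$. We must check (15) for

(a) new functions at new points,

(b) old functions at new points,

(c) new functions at old points.

Asymptotic notation within a block refers to the parameter of that block, with the old run fixed. Since the old values increase strictly, we have the following.

**Fact 1.** An affine function $\ell$ with $\ell(\bar\mu)\ge\bar D$ and sufficiently small slope satisfies (c).

**Lemma 3.6.** *Let $p\ge2$, $K=1/u_0+2p$, $\gamma>0$ and $h^{p-1}>K\gamma$. Starting from $h$, apply $U(\cdot,-\gamma)$ until the first value $Q_h$ with $Q_h^{p-1}\le K\gamma$. Put $R_h=U(Q_h,-\gamma/2)$. All these steps are short, and*

$$\frac\gamma2(Q_h-R_h)\ge E:=\frac{\gamma^{1+\beta}}{8K}.\tag{17}$$

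*Proof.* The steps leading to $Q_h$ are short, and each lowers $h^{p-1}$ by an amount between $\frac12(p-1)\gamma$ and $\frac32(p-1)\gamma$. Thus $Q_h^{p-1}\ge\gamma/u_0$, so the last step is short too. By (14), $Q_h-R_h\ge\frac\gamma4Q_h^{2-p}\ge\frac\gamma4(K\gamma)^{\beta-1}$. $\square$

**Theorem 3.7.** *Let $p>1$ and $0<\omega_k\to0$. There is a program with $n=3$, $m=2$ and Lipschitz convex data, satisfying (H1) and (H2), such that for infinitely many $k$:*

*i) if $p\ge2$, both $V_k$ and $f^*-f_0(x^k)$ are at least $\omega_kk^{-\rho}$;*

*ii) if $1<p<2$, then $V_k\ge\omega_kk^{-2(p-1)/p}$.*

*Proof.* Write $\mu=(z,h)$. In both constructions $z\ge1$ and $h\le1$, and block $\nu$ raises $z$ and the value by at most $2^{-\nu}$. So lemma 3.5 applies and gives (H2).

i) We maintain the property that all slopes have $v_z\ge0>v_h$. The block parameter is $\gamma\downarrow0$.

Let $\ell_a$ have slope $(0,-\gamma)$ and $\ell_a(\bar\mu)=\bar D$. Use it until the first point $Q$ with $Q_h^{p-1}\le K\gamma$. Then take one step, to $R$, with a function $\ell_b$ of slope $(s,-\gamma/2)$, where $s=\sqrt{E/2}$ and $\ell_b(R)=\ell_a(R)$.

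By (14), $R_z-\bar z\le2s$. At $\bar\mu$ and at the new points before $R$, (17) gives

$$\ell_b-\ell_a=s(\bar z-R_z)+\frac\gamma2(h-R_h)\ge-2s^2+E=0 .$$

This proves (a), and (c) follows from fact 1. For small $\gamma$, all old slopes have $v_h\le-\gamma$. New points have $z\ge\bar z$ and $h\le\bar h$, so the old functions are at least $\ell_a$ there. This proves (b).

By (14), the index of $R$ is $T\asymp1/\gamma$. Hence $V_T=s\asymp T^{-\rho}$, and

$$f^*-f_0(x^T)\ge\langle v^T,R\rangle=sR_z-\frac\gamma2R_h\ge s-O(s^2).$$

For small $\gamma$ both quantities exceed $\omega_TT^{-\rho}$, and $z$ and the value grow by at most $2^{-\nu}$.

ii) We maintain two properties: all slopes have $v_z>0$, and every old function is at least $\bar D$ on $\{\bar z\}\times[0,\bar h]$. Fix a small $\epsilon>0$, let $\gamma\downarrow0$, and put $g=\epsilon\gamma$.

Let $\ell_a$ have slope $(4g,-\gamma)$ and $\ell_a(\bar\mu)=\bar D$. Use it until the first point $Q$ with $Q_h^p\le g^2$. Since $2(p-1)/p<1$, we have $\gamma h^{1-p}\to0$ uniformly on these steps. So they are short and $Q_h\sim g^{2/p}$. Their number is of order $1/\gamma$ and at most $2/((p-1)\gamma)$. They raise $z^{p-1}$ by at most $12\epsilon$, and we choose $\epsilon$ so that $z$ grows by less than $2^{-\nu-1}$.

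Put $s=u_0Q_h^{p-1}$, so that $\gamma=o(s)$. Take one step to $R$ with $\ell_b$ of slope $(2g,s)$, and one more to $S$ with $\ell_c$ of slope $(g,0)$. Choose the constant terms so that $\ell_a,\ell_b,\ell_c$ agree at $R$. By (14),

$$R_z-Q_z\ge g,\qquad S_z-R_z\ge g/2,\qquad (s+\gamma)R_h\le4u_0Q_h^p\le g^2/2 .$$

Hence, whenever $z\le Q_z$ and $h\ge0$,

$$\ell_b-\ell_a=2g(R_z-z)+(s+\gamma)(h-R_h)\ge0,\qquad \ell_c-\ell_a=3g(R_z-z)+\gamma(h-R_h)\ge0 .$$

On $\{S_z\}\times[0,S_h]$, where $S_h=R_h$, the function $\ell_c$ is constant, $\ell_a\ge\ell_c$, and

$$\ell_b-\ell_c=g(S_z-R_z)-s(R_h-h)\ge0 .$$

This proves (a) and the two maintained properties for the new functions. Fact 1 gives (c).

For some $\eta>0$, each old function is at least $\bar D+\eta(z-\bar z)$ when $z\ge\bar z$ and $0\le h\le\bar h$. Each step with $\ell_a$ lowers $h$ by at most $2\gamma$ and raises $z$ by at least $2g$. So new points satisfy $0\le\bar h-h\le(z-\bar z)/\epsilon$, and their values are at most

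$$\ell_a\le\bar D+(4g+\gamma/\epsilon)(z-\bar z).$$

For small $\gamma$ this proves (b) and the second maintained property for the old functions.

At the index $T\asymp1/\gamma$ of $R$, we have $V_T\ge s\asymp T^{-2(p-1)/p}$. Taking $\gamma$ small finishes the block as in i). $\square$

Without (H2), the multipliers can be made large before the violation occurs. By (8), this allows much larger errors.

**Theorem 3.8.** *Let $p>2$ and $0<\omega_k\to0$. Each of the following occurs for some program with $n=4$, $m=3$ and Lipschitz convex data satisfying (H1).*

*i) For infinitely many $k$, $V_k\ge\omega_kk^\alpha$ and $f_0(x^k)-f^*\ge\omega_kk^\sigma$.*

*ii) The sequence $\{x^k\}$ is bounded and has a limit point that is feasible but not optimal.*

*Proof.* Write $\mu=(y,z,h)$. We maintain the property that all slopes have $v_y>0$. Thus there is $\epsilon\in(0,1)$ such that every old function is at least $\bar D+\epsilon(y-\bar y)$ on the cone

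$$|z-\bar z|\le\epsilon(y-\bar y),\qquad|h-\bar h|\le\epsilon(y-\bar y).\tag{18}$$

Fix $A\ge64p$, large in terms of $\epsilon$ and $\bar\mu$ as specified below. Put $Y=A^\beta$ and $\delta=2^{-\nu}/(3Y(A+2))$. The block parameter is $L\to\infty$, and

$$\gamma=\frac\delta L,\qquad N=\Big\lceil\frac{L^{p-1}}{(p-1)\gamma}\Big\rceil\asymp L^p,\qquad s_L=\frac{\sqrt{EL^{p-2}}}{2Y}\asymp L^{p\alpha},$$

with $E$ as in (17). Let $0<s\le s_L$. The block has three phases.

1. Take $N$ steps with $\ell_a$, of slope $v^a=\gamma(A,1,1)$, where $\ell_a(\bar\mu)=\bar D$. Call the last point $P$.
2. Use $\ell_b$, of slope $v^b=\gamma(A/2,1,-1)$, where $\ell_b(P)=\ell_a(P)$. Stop at the first point $Q$ with $Q_h^{p-1}\le K\gamma$.
3. Take one step, to $R$, with $\ell_c$, of slope $v^b+(s,-Ys,\gamma/2)$, where $\ell_c(R)=\ell_b(R)$.

*The trajectory.* By (14), after $tN$ steps of phase 1 we have $\mu=t^\beta L\,(Y,1,1)+o(L)$, uniformly in $t\in[0,1]$.

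In phase 2, each step with $h\ge1$ lowers $h^{p-1}$ by $(1+o(1))(p-1)\gamma$, and there are $O(1/\gamma)=o(N)$ other steps. So this phase has $(1+o(1))N$ steps. After $tN$ of them,

$$y^{p-1}=AL^{p-1}(1+t/2+o(1)),\qquad z^{p-1}=L^{p-1}(1+t+o(1)).\tag{19}$$

Since $s_L=o(L^{p-1})$, we have $R_y\sim Q_y$ and $R_z\sim Q_z$. The index of $R$ is $T\asymp L^p$.

*Comparing $\ell_a$ and $\ell_b$.* We have

$$\ell_a-\ell_b=\gamma\Big[\frac A2(y-P_y)+2(h-P_h)\Big].$$

Old points and points of phase 1 are coordinatewise at most $P$, so $\ell_a\le\ell_b$ there. At the point $i$ steps after $P$, including $R$, (14) and (19) give for large $L$

$$y-P_y\ge i\,\frac{\gamma A}{4}(2AL^{p-1})^{\beta-1}\ge\frac{i\gamma L^{2-p}}8,$$

$$P_h-h\le P_h^{2-p}\big(P_h^{p-1}-h^{p-1}\big)\le2p\,i\gamma L^{2-p}.$$

Since $A\ge64p$, we get $\ell_a\ge\ell_b$ at these points.

*Comparing $\ell_b$ and $\ell_c$.* Put $W=y-Yz$, so that

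$$\ell_c-\ell_b=s\,(W-W(R))+\frac\gamma2(h-R_h).$$

At old points and in phase 1, $W=o(L)$. At $P$ and at the points of phase 2, (19) gives

$$\frac{(A/2)\,y^{2-p}}{Yz^{2-p}}=\frac12\Big(\frac{1+t}{1+t/2}\Big)^{1-\beta}+o(1)\le\frac23+o(1).\tag{20}$$

By (14), $W$ therefore decreases throughout phase 2. Also

$$W(Q)\sim W(R)\sim-\zeta L,\qquad \zeta=Y\big(2^\beta-(3/2)^\beta\big)>0 .$$

Thus every point before $R$, old or new, has $W\ge W(Q)$ and $h\ge Q_h$.

Expand $W(R)-W(Q)$ by (14). The terms containing $\gamma$ have a negative sum by (20), and $Q_y,Q_z\ge L$. Hence

$$s\,(W(R)-W(Q))\le2s^2\big(Q_y^{2-p}+Y^2Q_z^{2-p}\big)\le4Y^2s^2L^{2-p}\le E .$$

By (17), $\ell_c\ge\ell_b$ at every point before $R$.

The two comparisons prove (a). They also give $\ell_c\ge\ell_b\ge\ell_a$ at old points, so (c) follows from fact 1 applied to $\ell_a$.

*Condition (b).* We show that all new points satisfy (18). After $i$ steps of phase 1, with $t=(p-1)\gamma i$, the increase of $y^{p-1}$ is at least $At/2$. The increases of $z^{p-1}$ and $h^{p-1}$ are at most $2t$. For fixed $a>0$, we have $(a+t)^\beta-a^\beta\asymp\min\{t,t^\beta\}$ on $t>0$. Therefore

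$$\max\{z-\bar z,\ h-\bar h\}\le\frac{C_0}{Y}(y-\bar y),$$

with $C_0$ depending only on $\bar\mu$ and $p$.

At later points, $y-\bar y\ge YL/2$ and $|z-\bar z|,|h-\bar h|\le3L$. So (18) holds if $A$ is chosen with $Y\ge\max\{C_0,6\}/\epsilon$. The value at a new point is at most $\ell_a\le\bar D+\gamma(A+2)(y-\bar y)$, which proves (b) for large $L$.

*The errors.* All coordinates of new points are at most $3YL$. By the choice of $\delta$, the numbers $|\langle v^a,\mu\rangle|$, $|\langle v^b,\mu\rangle|$ and $\gamma h$ are at most $2^{-\nu}$ at these points. In particular, the block raises the value by at most $2^{-\nu}$, and lemma 3.5 applies.

In phases 1 and 2 we have $|f_0(x^k)-D_k|\le2^{-\nu}$. In phase 3,

$$V_T\ge s,\qquad\big|f_0(x^T)-D_T-s|W(R)|\big|\le2^{1-\nu},\qquad 0\le f^*-D_T\le2^{-\nu}.$$

For i), take $s=s_L$. Then $s\asymp T^\alpha$ and $s|W(R)|\asymp T^\sigma$, with $\sigma>0$. Both required inequalities hold at $k=T$ for large $L$.

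For ii), take $s=1/(\zeta L)$. This is allowed because $Ls_L\asymp L^{p\sigma}\to\infty$. Choose $L$ so that the norms of the new slopes and $\big|s|W(R)|-1\big|$ are at most $2^{-\nu}$. Then $\{x^k\}$ is bounded, and its limit points are $(f^*,0,0,0)$ and $(f^*+1,0,0,0)$. The second lies in the set $X$ of lemma 3.5, so it is feasible and not optimal. $\square$

**Corollary 3.9.** *Assume (H3) and consider the method (2)–(3).*

*i) Let $p>1$. Then $V_k=O(1/k)$ on all programs satisfying (H1) and (H2) if and only if $p=2$.*

*ii) Let $p\ge2$. Then $V_k\to0$ on all programs satisfying (H1) if and only if $p\le2+\sqrt2$.*

*iii) Let $p\ge2$. Then every limit point of $\{x^k\}$ is optimal on all programs satisfying (H1) if and only if $p=2$.*

*Proof.* For i), use theorems 3.2 and 3.7, noting that $\rho<1$ for $p>2$ and $2(p-1)/p<1$ for $p<2$. For ii) and iii), use theorems 3.4 and 3.8, noting that for $p\geq2$ we have $\alpha\le0$ exactly when $p\le2+\sqrt2$. In the examples take $\omega_k=1/\ln(k+1)$. $\square$

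## 4 Concluding remarks

Corollary 3.9 i) answers the rate question of [4] for the orders $p>1$, under (H3), when speed is measured by the worst-case violation at the current iterate. It does not conflict with the observation in [4] that larger $p$ can save iterations on particular problems.

For $p=3$, the sharp rate under Slater's condition is $o(k^{-3/4})$. Without that condition the violation is only $o(k^{-1/12})$, and the objective values may be unbounded. For $p>2+\sqrt2$ the violation itself may be unbounded. By theorem 3.4, these failures of convergence are confined to a set of indices of density zero, and the computable test $ke_k\le1$ discards them.

We have not determined the exact exponent for $1<p<2$, and we have not treated $p\le1$. Our examples are nonsmooth, so better bounds may hold for smooth data. It also remains open whether the upper bounds hold for the penalties of [4] that violate (H3).

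## 5 Appendix

*Proof of proposition 2.3.* Steps with $a_k=a_{k-1}$ can be deleted. Call the remaining steps *up* or *down*, and let $w_k=g_k/(a_k-a_{k-1})$. The left side of (1) is at most $S_1+S_2$, where

$$S_1=\sum_{k\text{ down}}|g_k|\,[a_k-a_N]_+,\qquad S_2=\sum_{k=1}^Ng_k\,[a_N-a_k]_+ .$$

1) We estimate $S_1$. Let $k$ be a down step with $a_k>a_N$. Lemma 2.2 ii), applied to the later down steps, gives

$$a_k^{p/2-1}(a_k-a_N)\le a_k^{p/2}-a_N^{p/2}\le\frac p2\sum_{l>k}\sqrt{e_l}.$$

Put $t=a_k/a_{k-1}<1$. The same lemma gives $\sqrt{w_k}\,t^{p/2}\le a_k^{p/2-1}$. Also $\sqrt{w_k}(1-t)a_{k-1}=\sqrt{e_k}$. Since $1\le t^{p/2}+\frac p2(1-t)$,

$$\sqrt{w_k}\,(a_k-a_N)\le a_k^{p/2-1}(a_k-a_N)+\frac p2\sqrt{e_k}\le\frac p2\sum_{l\ge k}\sqrt{e_l}.$$

Multiplying by $\sqrt{e_k}$ and summing, we obtain

$$S_1\le\frac p2\sum_{k\text{ down}}\ \sum_{l\ge k}\sqrt{e_ke_l}.\tag{21}$$

2) In $S_2$ we cancel the ascents that are later undone. Put

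$$H(a)=\int_0^as^{p-2}[a_N-s]_+\,ds,\qquad b_k=\min_{l\ge k}a_l,\qquad \pi_k=w_k(b_k-b_{k-1})\ge0 .$$

Let $s$ lie between $a_{k-1}$ and $a_k$. By lemma 2.2, $w_k[a_N-a_k]_+\le H'(s)$ for an up step, and the reverse inequality holds for a down step. With $\Phi_k=H(a_k)-H(b_k)$, it follows that

$$(g_k-\pi_k)[a_N-a_k]_+\le\Phi_k-\Phi_{k-1}.$$

Indeed, if $b_k=b_{k-1}$, integrate from $a_{k-1}$ to $a_k$. Otherwise $a_{k-1}=b_{k-1}<b_k\le a_k$, so $\Phi_{k-1}=0$, and we integrate from $b_k$ to $a_k$.

Since $\Phi_N=0\le\Phi_0$, summation gives

$$S_2\le\sum_k\pi_k[a_N-a_k]_+\le\sum_{l\text{ up}}(a_l-a_{l-1})\,\Gamma_l,\qquad \Gamma_l=\sum_{k<l}\pi_k .$$

3) If $k<l$ and $\pi_k>0$, then $k$ is an up step and $a_{k-1}=b_{k-1}\le a_{l-1}$. Hence $w_k\le a_{l-1}^{p-2}$ and $\pi_k\le g_k=\sqrt{w_ke_k}$. This yields two bounds:

$$\Gamma_l\le a_{l-1}^{p/2-1}\sum_{k<l,\ k\text{ up}}\sqrt{e_k},\qquad \Gamma_l\le a_{l-1}^{p-2}(b_{l-1}-b_0)\le a_{l-1}^{p-1}.$$

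By lemma 2.2 i), $a_l-a_{l-1}\le a_{l-1}^{1-p/2}\sqrt{e_l}+a_{l-1}^{1-p}e_l$ for an up step $l$. Use the first bound on $\Gamma_l$ with the first term and the second bound with the second term. We get

$$S_2\le\sum_{k\le l,\ k,l\text{ up}}\sqrt{e_ke_l}.\tag{22}$$

The sums in (21) and (22) run over disjoint sets of pairs, and $p/2\ge1$. This proves (1). $\square$
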